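# Auditing Max and Min Queries over Uniform Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nabar, Marthi, Kenthapadi, Mishra and Motwani showed that mixtures of max and min queries over uniformly distributed data have a simulatable auditor that prevents partial disclosure. We give a short, self-contained proof. Their auditor runs a Markov chain on graph colorings, and it needs a mixing bound and a separate denial rule that keeps the chain usable. We replace all three by a three-line exact sampler of the "popping" type, which works because each color is available to at most two nodes. The resulting auditor takes expected polynomial time in the real-number model, and we bound its probability of denial. We also shorten and sharpen their analysis of uniformly random sum queries under full disclosure.

## 1. INTRODUCTION

A statistical database publishes aggregates of sensitive values while trying to keep each value secret. Aggregates can betray individuals when they are combined. Suppose a user asks for the highest salary in a department, and then asks again with one employee left out. If the answers differ, he has learned that employee's salary. An *online auditor* sees such queries one at a time, and either answers each exactly or denies it.

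The central result of Nabar et al. [12, Theorem 2] is that a private, simulatable auditor exists for mixtures of max and min queries when the data are uniform on the duplicate-free points of $[\alpha,\beta]^n$. Denying every query would satisfy the letter of this statement. Its substance is that the auditor can be efficient and can answer queries that carry little risk, so we state and prove those properties too.

The difficult step is to sample a dataset conditioned on past answers. In [12] this is reduced to sampling a weighted coloring. The argument then needs a stationarity lemma for a Markov chain, a mixing lemma under a further hypothesis, and approximate inference when that hypothesis fails. It also needs a procedure that denies any query that might invalidate the stationarity lemma. The details of the last three are omitted there, and the Monte Carlo error is set aside.

We keep the reduction, which we reprove, and dispense with those four ingredients. Our sampler colors nodes one at a time, and when two nodes want the same color, both give it up. In summary:

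- In Section 3 we prove the theorem of [12], with the Monte Carlo error accounted for and no condition on the sizes or overlaps of query sets. Beyond elementary probability we use only Hoeffding's inequality.
- In Section 4 we show that, for uniformly random sum queries on $n$ real values under full disclosure, the expected time of the first denial lies between $n-\lg n-3$ and $n+2$. The bounds in [12, Theorems 6 and 7] are $(1-o(1))n/4$ and $n+\lg n+1$.

Section 2 gives credits and definitions, and Section 5 lists some remaining questions.

## 2. BACKGROUND

### 2.1 Related Work

Kenthapadi, Mishra and Nissim [10] introduced simulatability, the privacy game used here, and the plan of testing a query on sampled datasets. The authors of [12] carried out this plan for max and min queries, using the synopsis of Chin [2]. Our Lemma 1 is a version of their Lemma 1. See [11] for a survey and [1] for a later Bayesian treatment of these queries. We know of no earlier simplification of the proof in [12].

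The sampling ideas come from elsewhere. Erasing local conflicts goes back to Wilson's cycle popping [13] and the sink popping of Cohn, Pemantle and Propp [4]. Guo, Jerrum and Liu [7] give the general theory. The closest work is that of Guo and Jerrum [6] (see also Kassel and Kenyon [9]). Section 6 of [6] samples essentially our distribution when all weights are equal, and our recoloring argument adapts the path repair in their Lemma 4.

Maintaining an exact sample on a set that grows and shrinks is the randomness recycler of Fill and Huber [5]. Our spare colors imitate the rare exits that Wilson [13] uses to sample trees without a prescribed root. What we add is the application to auditing and a short direct analysis of the weighted case.

### 2.2 Preliminaries

**Queries and histories:** After rescaling, the dataset $x$ is uniform on $[0,1]^n$. Duplicates have probability zero, and we disregard null events throughout. A query $q$ asks for the maximum or minimum, $q(x)$, of a nonempty set of coordinates. A *history* $H$ lists the answered queries together with their answers. An auditor is *simulatable* if its decisions depend only on the queries, its past responses and its own coins. Lemma 1 will identify the attacker's posterior, written $\Pr[\,\cdot\mid H]$.

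**Partial disclosure:** Divide $[0,1]$ into $\gamma$ equal intervals. For $0<\lambda<1$, a history is *$\lambda$-safe* if
$$1-\lambda\ \le\ \gamma\Pr[x_i\in I\mid H]\ \le\ \frac1{1-\lambda} \tag{1}$$
for every coordinate $i$ and each of these intervals $I$. An attacker poses up to $T$ queries adaptively, and wins if the history ever fails to be $\lambda$-safe. The auditor is *$(\lambda,\delta,\gamma,T)$-private* if no attacker wins with probability greater than $\delta$.

The *risk* $r_\lambda(H,q)$ is the probability, given $H$, that appending $(q,q(x))$ produces a history that is not $\lambda$-safe.

**Tools:** We charge unit cost for real arithmetic and for drawing a uniform real. Hoeffding's inequality [8] states that the average of $M$ independent indicator variables exceeds its mean by $s$ or more with probability at most $e^{-2Ms^2}$. The same bound holds for falling short of the mean.

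## 3. AUDITING AGAINST PARTIAL DISCLOSURE

We may assume $\gamma\ge3$. If $\gamma\le2$, we run the auditor for $\gamma=4$, since averaging (1) over quarters gives (1) for halves and for the whole interval.

### 3.1 Sampling Consistent Datasets

**Posterior distribution:** Fix a history $H$. Let $U_i$ be the least answer to a max query containing $i$, or $1$ if there is none. Let $L_i$ be the greatest answer to a min query containing $i$, or $0$ if there is none.

Call $H$ *wide* if $U_i-L_i\ge1/3$ for every $i$, and *narrow* otherwise. In a narrow history some range $[L_i,U_i]$ misses the first or the last of the $\gamma$ intervals. So a narrow history is unsafe for every $\lambda<1$, as are all its extensions, and we only need to sample for wide ones.

Let $H$ be wide, and let $V$ be the set of its $k\le n$ distinct answers. We call these answers *nodes*, and we call coordinates *colors*. Color $i$ has weight $\ell_i=1/(U_i-L_i)\in[1,3]$. Node $v$ has the list
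$$S(v)=\{\,i:\ i\text{ lies in every query with answer }v,\text{ and }L_i\le v\le U_i\,\}.$$
If $i\in S(v)$, then $i$ lies in a max query with answer $v$, forcing $U_i=v$, or in a min query with answer $v$, forcing $L_i=v$. Hence
$$\text{each color is on at most two lists.}\tag{2}$$

A *coloring* $c$ of a set $A\subseteq V$ gives its nodes distinct colors from their lists. Its weight is $w(c)=\prod_{v\in A}\ell_{c(v)}$.

**Lemma 1.** *Suppose that play against a simulatable auditor has produced a wide history $H$. Given the transcript and all coins, $x$ is distributed as follows:*

1. *Choose a coloring $c$ of $V$ with probability proportional to $w(c)$.*
2. *Put $x_{c(v)}=v$ for every $v\in V$, and draw each remaining $x_i$ independently and uniformly from $[L_i,U_i]$.*

**Proof.** A duplicate-free $x$ gives the answers in $H$ exactly when it obeys the bounds $L_i\le x_i\le U_i$ and each answer $v$ is attained at a coordinate common to all queries with that answer. That is, $x$ must lie in one of the $(n-k)$-dimensional boxes
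$$B_c=\{x:\ x_{c(v)}=v\text{ for all }v,\quad L_i\le x_i\le U_i\text{ for all }i\},$$
and the coloring $c$ is then unique. In particular, a coloring of $V$ exists.

Fix all coins. Since decisions never consult $x$, induction on the rounds shows that $x$ produces a given attainable transcript exactly when it gives the answers in it. Describe a transcript by its increasing vector $a$ of distinct answers and its discrete pattern: the queries, the denials and the rank of each answer.

Once the pattern and the positions $c$ of the answers are fixed, $a$ is just $k$ of the coordinates of $x$. Writing $y$ for the others, the prior measure is $da\,dy$. By Fubini's theorem, conditioning on the pattern and on $a$ leaves normalized $(n-k)$-dimensional volume on the union of the boxes. The volume of $B_c$ is $w(c)\prod_{i=1}^n(U_i-L_i)$, which is proportional to $w(c)$. ∎

**Sampling a coloring:** If $k=0$ there is nothing to do. Otherwise, add to each list a *spare* color of weight $\eta=1/(2k^2)$ that is on no other list. Property (2) still holds. Let $D_v$ be the total weight of the enlarged list of $v$. One execution of lines 1 and 2 below is a *pass*.

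> 1. Make every node blank.
> 2. While there is a blank node, let $v$ be the least one, and draw $i$ from its enlarged list with probability $\ell_i/D_v$. If no node has color $i$, give it to $v$. Otherwise make the node that has color $i$ blank, and leave $v$ blank.
> 3. If a spare color is in use, return to line 1. Otherwise output the coloring.
>
> **Algorithm 1: Exact sampler**

**Lemma 2.** *For every wide history, Algorithm 1 outputs each coloring $c$ of $V$ without spares with probability proportional to $w(c)$. It makes $O(kn)$ draws in expectation.*

**Proof.** In this proof colorings may use spares.

*A pass ends.* Let $N_v$ count the draws at $v$ in one pass. Each draw yields the spare with probability $\eta/D_v$. This happens at most once, since a spare is always accepted and never erased. Therefore
$$\mathbb E N_v=\frac{D_v}{\eta}\,\Pr[v\text{ receives its spare}]<\infty. \tag{3}$$

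*The distribution is exact.* We claim that the probability of holding a coloring $c$ of $A$ after the $t$-th draw of a pass has the form $f_t(A)\,w(c)$. This is clear for $t=0$. The next draw can produce $c$ in two ways.

- A node $v\in A$ receives its color. This requires $v$ to be the least node outside $A\setminus\{v\}$. It contributes $f_t(A\setminus\{v\})\,w(c)/D_v$.
- A node $u\notin A$ loses a color $i\in S(u)\cap S(v)$, where $v$ is the least node outside $A\cup\{u\}$. The previous state was $c$ extended by $u\mapsto i$. By (2), no node of $A$ can have color $i$, so this extension is a coloring *whatever $c$ is*. It contributes $f_t(A\cup\{u\})\,w(c)\,\ell_i^2/D_v$.

The possible choices of $v$ in the first case, and of $(u,i)$ in the second, depend only on $A$. This proves the claim. Taking $A=V$ and summing over $t$ shows that a pass ends at $c$ with probability proportional to $w(c)$. Line 3 conditions on the absence of spares.

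*Spares are rare.* Fix a node $v$ and a coloring $c^*$ of $V$ without spares. Given a coloring $c$ of $V$ in which $v$ has its spare, recolor $v_1=v$ with $c^*(v_1)$. If another node $v_2$ had that color, recolor it with $c^*(v_2)$, and so on. No node is visited twice, because $c^*$ is injective. After $m\le k$ steps we reach a coloring $c'$. It uses the same colors as $c$, except that the spare of $v$ is replaced by $c^*(v_m)$. Thus $w(c)\le\eta\,w(c')$.

The pair $(c',m)$ determines $c$. Indeed, by (2), $v_{j+1}$ is the only node besides $v_j$ whose list contains $c^*(v_j)$, and that was its old color. So the map $c\mapsto c'$ is at most $k$-to-one, and summing weights gives
$$\Pr[v\text{ receives its spare}]\le k\eta .$$

A pass is therefore rejected with probability at most $k^2\eta=1/2$. By (3) and (2), its expected length is at most $k\sum_vD_v\le k(6n+1)$. ∎

### 3.2 The Simulatable Auditor

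Fix an accuracy $0<\varepsilon<\lambda$, and put
$$N=\lceil T/\delta\rceil,\qquad \xi=\frac{\varepsilon}{2N},\qquad M=\left\lceil\frac{2\gamma^2}{\varepsilon^2}\ln\frac{2n\gamma}{\xi}\right\rceil .$$

**Testing a history:** A narrow history fails the test at once. For a wide history, draw $M$ independent datasets using Lemmas 1 and 2, and estimate each ratio in (1) by $\gamma$ times the observed frequency. The history passes if all $n\gamma$ estimates lie in
$$\left[\,1-\lambda+\frac\varepsilon2,\ \ \frac1{1-\lambda}-\frac\varepsilon2\,\right].$$

By Hoeffding's inequality and a union bound, all the estimates are accurate to within $\varepsilon/2$, except with probability $\xi$. Also $\frac1{1-\lambda+\varepsilon}\le\frac1{1-\lambda}-\varepsilon$. So a history that is not $\lambda$-safe fails with probability at least $1-\xi\ge1/2$, and a $(\lambda-\varepsilon)$-safe history fails with probability at most $\xi$.

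> 1. Input: the history $H$ and a new query $q$. If $H$ is narrow, deny.
> 2. Perform $N$ independent trials. In each, sample $x'$ from the posterior given $H$, and test the history obtained by appending $(q,q(x'))$.
> 3. If every trial passes, answer $q$. Otherwise deny.
>
> **Algorithm 2: Auditor for max and min queries**

**Theorem 1.** *Let the dataset be uniform on the duplicate-free points of $[\alpha,\beta]^n$. Let $0<\varepsilon<\lambda<1$ and $0<\delta<1$, and let $\gamma,T$ be positive integers. Algorithm 2 is a simulatable auditor for arbitrary mixtures of max and min queries, and:*

*(a) it is $(\lambda,\delta,\gamma,T)$-private;*

*(b) whatever the history, its expected time per query is polynomial in $n,\gamma,T,1/\delta$ and $1/\varepsilon$, at unit cost per real operation;*

*(c) it denies $q$ after history $H$ with probability at most $\lceil T/\delta\rceil\,r_{\lambda-\varepsilon}(H,q)+\varepsilon$.*

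*When $\gamma\le2$, the algorithm and the risk in (c) use four intervals.*

**Proof.** The decision never consults $x$, so the auditor is simulatable.

For (a), condition on the play up to the arrival of a query $q$. Nothing is answered if $H$ is narrow, so let $H$ be wide and put $r=r_\lambda(H,q)$. By Lemmas 1 and 2, the true dataset and the $N$ trial datasets are independent draws from one distribution. The true answer makes the history unsafe with probability $r$, and each trial independently fails with probability at least $r/2$. Hence
$$\Pr[q\text{ is answered and the new history is not }\lambda\text{-safe}]\ \le\ r\left(1-\frac r2\right)^N\le\ re^{-rN/2}\ \le\ \frac2{eN}\ \le\ \frac\delta T .$$
The empty history is safe, and denials leave the posterior unchanged. Summing over the $T$ rounds proves (a).

For (b), a query costs at most $N(M+1)$ calls to Algorithm 1, all on wide histories. Lemma 2 bounds the cost of each.

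For (c), the risk is $1$ if $H$ is narrow. Otherwise each trial fails with probability at most $r_{\lambda-\varepsilon}(H,q)+\xi$, and we sum over the $N$ trials. ∎

This completes the proof. The next two remarks serve only to compare the auditor with that of [12].

**Remark (the decision rule).** The auditor in [12] denies when more than a $\delta/(2T)$ fraction of its trials fail. That rule also works here, with $\xi=\delta/(8T)$ and $N=\lceil32(T/\delta)^2\ln(T/(\delta\varepsilon))\rceil$. A trial fails with probability between $r_\lambda-\xi$ and $r_{\lambda-\varepsilon}+\xi$. Apply Hoeffding's inequality with $s=\delta/(8T)$. A query with $r_\lambda>\delta/T$ is then answered with probability at most $\delta/T$, which again gives (a). A query with $r_{\lambda-\varepsilon}\le\delta/(4T)$ is denied with probability at most $\varepsilon$.

**Remark (long lists).** The $O(k\log k)$ mixing bound in [12] assumes that lists are long compared with the number of other lists they meet. Suppose each $S(v)$ meets at most $|S(v)|/2$ others. Whatever colors the other nodes have, at least half of $S(v)$ is free, so $v$ ends a pass with its spare with probability at most $2\eta/|S(v)|$. Then (3) gives $\mathbb EN_v\le7$, and Algorithm 1 makes only $O(k)$ expected draws.

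## 4. UTILITY

We turn to the utility theorems of [12], which are independent of Section 3. They concern the auditor of [3, 10] for sum queries on unrestricted real data under full disclosure. A query is a vector in $\{0,1\}^n$. It is denied exactly when it and the answered queries have a standard basis vector $e_i$ in their real span. Let the queries be independent and uniform on $\{0,1\}^n$, and let $\tau$ be the index of the first denial.

**Theorem 2.** *For these queries, $\Pr[\tau\le m]\le n2^{m-n+1}$ and $\Pr[\tau>m]\le2^{n-m}$ for every $m\ge0$. Consequently*
$$n-\lg n-3\ \le\ \mathbb E\tau\ \le\ n+2 .$$

**Proof.** We use a folklore estimate: the rows of a uniform $a\times b$ zero-one matrix are dependent over $\mathbb R$ with probability at most $2^{a-b}$. To see this, choose a dependence with coprime integer coefficients, so that it remains nonzero modulo 2. There are fewer than $2^a$ nonzero coefficient vectors modulo 2, and each gives a dependence with probability $2^{-b}$.

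Let $Q$ be the $m\times n$ matrix of the first $m$ queries. Then $\tau\le m$ exactly when some $e_i$ is in its row space. In that case, deleting column $i$ leaves dependent rows, and a union bound over $i$ gives the first inequality. If $\tau>m$, then $Q$ has rank less than $n$, so its columns are dependent. This gives the second inequality.

Now use $\mathbb E\tau=\sum_{m\ge0}\Pr[\tau>m]$. The second inequality yields $\mathbb E\tau\le n+\sum_{m\ge n}2^{n-m}=n+2$. For the lower bound put $h=\lfloor n-\lg n\rfloor-2$. There is nothing to prove if $h<0$, and otherwise
$$\mathbb E\tau\ \ge\ \sum_{m=0}^{h}\left(1-n2^{m-n+1}\right)\ \ge\ h+1-n2^{h-n+2}\ \ge\ h .\qquad∎$$

## 5. DISCUSSION AND FUTURE WORK

Treating the posterior as a general graph coloring problem conceals property (2). Once that property is used, a conflict between two nodes reveals nothing about the colors of the rest, and erasing the two restores an exact sample. No starting coloring is needed either, whereas the chain in [12] starts from the true dataset.

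Like [12], we assume a uniform prior without duplicates. If equal values have positive probability, one answer may be attained at several coordinates, and Lemma 1 no longer applies. It would be interesting to find an equally simple auditor for that case. Also, Theorem 1(c) concerns one query at a time. We have not determined how many queries in a long sequence of max and min queries can be answered.

## REFERENCES

[1] G. Canfora and B. Cavallo. A Bayesian approach for on-line max and min auditing. In *PAIS*, pages 12–20, 2008.

[2] F. Chin. Security problems on inference control for SUM, MAX, and MIN queries. *J. ACM*, 33(3), 1986.

[3] F. Chin and G. Özsoyoğlu. Auditing and inference control in statistical databases. *IEEE Trans. Software Eng.*, 8(6), 1982.

[4] H. Cohn, R. Pemantle and J. Propp. Generating a random sink-free orientation in quadratic time. *Electron. J. Combin.*, 9(1), 2002.

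[5] J. A. Fill and M. Huber. The randomness recycler: a new technique for perfect sampling. In *FOCS*, 2000. arXiv:math/0009242.

[6] H. Guo and M. Jerrum. Approximately counting bases of bicircular matroids. *Combin. Probab. Comput.*, 30(1), 2021. arXiv:1808.09548.

[7] H. Guo, M. Jerrum and J. Liu. Uniform sampling through the Lovász local lemma. *J. ACM*, 66(3), 2019.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58(301), 1963.

[9] A. Kassel and R. Kenyon. Random curves on surfaces induced from the Laplacian determinant. *Ann. Probab.*, 45(2), 2017.

[10] K. Kenthapadi, N. Mishra and K. Nissim. Simulatable auditing. In *PODS*, 2005.

[11] S. U. Nabar, K. Kenthapadi, N. Mishra and R. Motwani. A survey of query auditing techniques for data privacy. In *Privacy-Preserving Data Mining*. Springer, 2008.

[12] S. U. Nabar, B. Marthi, K. Kenthapadi, N. Mishra and R. Motwani. Towards robustness in query auditing. In *VLDB*, 2006.

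[13] D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, 1996.
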